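# A Short Proof of the Mathé–Pereverzev Estimates for Stable Summation

Claude

*Autonomous unpublished manuscript*

Mathé and Pereverzev bounded the uniform error made in summing the orthogonal series of a smooth function from noisy coefficients. Their results concern the Haar system and systems subject to a norm growth condition. For white noise, the latter must also satisfy a Lipschitz condition. We give one short proof for all these cases. Dudley's entropy theorem is replaced by the fundamental theorem of calculus, the Cauchy–Schwarz inequality and the tail bound for a single normal variable. For the Haar system under white noise we use the truncation level given in a remark of the original paper, and we show that the level printed in its theorem does not give the stated rate.

*Key Words:* orthogonal series; stable summation; Gaussian white noise; level crossings; Haar system.

## 1. INTRODUCTION

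Let $\{\varphi_k,\ k=1,2,\dots\}$ be an orthonormal system of bounded real functions on $[0,1]$. In the problem of stable summation, a function $y$ has to be approximated in the sup-norm $\|\cdot\|_\infty$ when its coefficients $y_k:=\langle y,\varphi_k\rangle$ are known only through

$$y_{\delta,k}=y_k+\delta\xi_k,\qquad k=1,2,\dots. \tag{1}$$

The noise $\xi$ is either *deterministic*, with $\|\xi\|_{l_2}\le1$, or *Gaussian white noise*, that is, a sequence of independent standard normal variables. Smoothness is measured in the spaces $W_2^\mu$, which consist of those $y$ in the closed $L_2$-span of the system for which

$$\|y\|_\mu^2:=\sum_{k=1}^\infty k^{2\mu}y_k^2<\infty .$$

Early work treated the problem by Tikhonov regularization, see [1] and [12, Chap. 6]. Mathé and Pereverzev [7] obtained rates that reflect both the smoothness of $y$ and the growth of the system. Following them, we say that the system is of class $(M_\nu)$, $\nu>0$, if

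$$M^2:=\sum_{k=1}^\infty k^{-2\nu}\|\varphi_k\|_\infty^2<\infty ,$$

and of class $(K^\beta)$, $\beta\ge0$, if $\|\varphi_k\|_\infty\asymp k^\beta$. For white noise they also require

$$|\varphi_k(s)-\varphi_k(t)|\le Lk^\rho\|\varphi_k\|_\infty|s-t|,\qquad s,t\in[0,1], \tag{2}$$

where we may suppose $L\ge1$ and $\rho\ge0$. The approximations are linear means

$$T_n^a(y_\delta):=\sum_{k=1}^n\alpha_k^n\,y_{\delta,k}\,\varphi_k .$$

Such a method has *degree* $\lambda>0$ if, for some $A\ge1$ and all $n$,

$$|1-\alpha_k^n|\le A(k/n)^\lambda,\qquad 1\le k\le n. \tag{3}$$

In this case $|\alpha_k^n|\le2A$. For instance, partial sums have every degree and Fejér means have degree 1.

The deep ingredient in [7] is Dudley's theorem [6, Theorem 11.17]. It bounds the white noise term once the diameter, the covering numbers and the entropy integral of an associated metric have been estimated. The Haar system violates (2) and is treated there by a second argument, based on maxima of Gaussian variables. We know of no other published proof of these white noise estimates. The recent papers of Solodky and Volynets [10, 11] on Laguerre and Hermite expansions deal with deterministic noise.

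There are classical ways to avoid chaining in such problems. One can pass to a fine grid, as in series regression [2]. One can also follow Salem and Zygmund [9], see [5, Chap. 6], and find an interval on which the random sum stays near its maximum. Both routes combine a localization step with a maximal inequality or an exponential moment estimate.

The proof below needs neither step. It rests on the observation that a function can rise above a level only by travelling above that level. This idea comes from the level crossing method of Rice [8], which Davies [3] and Johnstone and Siegmund [4] used to bound suprema, and we claim no novelty for bounds of this type. Our point is that for the present problem crossings need not be counted, and no joint density of a process and its derivative is required. One use of the Cauchy–Schwarz inequality suffices. The resulting Proposition 2.1 also covers the Haar system. The noise-free error is estimated as a single sum, so the three tail estimates and the Nikolskii type inequality of [7] are not needed either.

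The theorems carry the same numbers as in [7]. Theorem 2.1 is unchanged, and Theorem 3.1 is proved under a weaker condition on the degree. The truncation level in Theorem 4.1 is discussed in Remark 4.1. As the results concern small noise, we take $0<\delta\le1/e$. Constants $C,c>0$ do not depend on $\delta$, $n$, $y$ or $\xi$.

## 2. THE CLASS $(M_\nu)$

We begin with the only probabilistic estimate that the theorems require. For $w\in\mathbb R^n$ we write $|w|$ for the Euclidean norm and put $\xi\cdot w:=\sum_{k\le n}\xi_kw_k$.

**PROPOSITION 2.1.** *Let $\sigma>0$ and $\Lambda\ge1$, and let $v:[0,1]\to\mathbb R^n$ satisfy $|v(t)|\le\sigma$ and $|v(s)-v(t)|\le\Lambda\sigma|s-t|$ for all $s,t$. If $\xi$ is Gaussian white noise and $X(t):=\xi\cdot v(t)$, then*

$$\mathbf E\|X\|_\infty\le2\sigma\big(1+\sqrt{\log\Lambda}\big).$$

*Proof.* Every path of $X$ is Lipschitz, and therefore for $u\ge0$

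$$\|X\|_\infty\le u+|X(0)|+\int_0^1|X'(t)|\,\mathbf 1_{\{|X(t)|>u\}}\,dt. \tag{4}$$

Indeed, if $|X(t)|>u$, integrate $X'$ up to $t$ from the last earlier point where $|X|\le u$, or from $0$ if there is no such point.

Take $u:=2\sigma\sqrt{\log\Lambda}$. Since $X(t)$ is centered normal with variance at most $\sigma^2$,

$$\mathbf P(|X(t)|>u)\le e^{-u^2/(2\sigma^2)}=\Lambda^{-2}.$$

Moreover $\mathbf EX'(t)^2=|v'(t)|^2\le\Lambda^2\sigma^2$ for almost every $t$. By the Cauchy–Schwarz inequality, the integrand in (4) has expectation at most $\Lambda\sigma\cdot\Lambda^{-1}=\sigma$. Since also $\mathbf E|X(0)|\le\sigma$, we get $\mathbf E\|X\|_\infty\le u+2\sigma$. ∎

The tail bound used here is elementary: for a standard normal $g$ and $x\ge0$,

$$\mathbf P(|g|>x)=\sqrt{2/\pi}\int_0^\infty e^{-(x+s)^2/2}\,ds\le e^{-x^2/2},$$

because $(x+s)^2\ge x^2+s^2$. We can now prove the principal result of [7].

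**THEOREM 2.1.** *Consider data* (1) *for a system of class $(M_\nu)$. Let $\mu>\nu$, and let $T_n^a$ have degree $\lambda\ge\mu-\nu$.*

1. Deterministic noise: *If $n\asymp\delta^{-1/\mu}$, then*

$$\sup_{\|y\|_\mu\le1}\ \sup_{\|\xi\|_{l_2}\le1}\|y-T_n^a(y_\delta)\|_\infty\le C\delta^{(\mu-\nu)/\mu}.$$

2. Gaussian white noise: *If* (2) *holds and $n\asymp\big(\delta\sqrt{\log(1/\delta)}\big)^{-1/\mu}$, then*

$$\sup_{\|y\|_\mu\le1}\mathbf E\|y-T_n^a(y_\delta)\|_\infty\le C\big(\delta\sqrt{\log(1/\delta)}\big)^{(\mu-\nu)/\mu}.$$

*Proof.* Put $\alpha_k:=\alpha_k^n$ for $k\le n$ and $\alpha_k:=0$ for $k>n$. With $v(t):=(\alpha_k\varphi_k(t))_{k\le n}$ and $X(t):=\xi\cdot v(t)$, the error equals $\sum_k(1-\alpha_k)y_k\varphi_k-\delta X$. For $\|y\|_\mu\le1$, the Cauchy–Schwarz inequality gives

$$\|y-T_n^a(y_\delta)\|_\infty\le b+\delta\|X\|_\infty,\qquad b^2:=\sup_t\sum_{k=1}^\infty(1-\alpha_k)^2k^{-2\mu}\varphi_k(t)^2. \tag{5}$$

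We have $|v(t)|\le\sigma:=2A\big(\sum_{k\le n}\|\varphi_k\|_\infty^2\big)^{1/2}$. The bound $|1-\alpha_k|\le A(k/n)^{\mu-\nu}$ holds for all $k$, by (3) if $k\le n$ and trivially if $k>n$. Hence $(M_\nu)$ yields

$$b\le Cn^{\nu-\mu},\qquad\sigma\le Cn^\nu, \tag{6}$$

with $C=2AM$.

For deterministic noise, $\|X\|_\infty\le\sigma$. For white noise, (2) allows us to apply Proposition 2.1 with $\Lambda=Ln^\rho$. As $n\le C\delta^{-1/\mu}$, this gives $\mathbf E\|X\|_\infty\le C\sigma\sqrt{\log(1/\delta)}$.

Let $\varepsilon:=\delta$ in the first case and $\varepsilon:=\delta\sqrt{\log(1/\delta)}$ in the second, so that $n\asymp\varepsilon^{-1/\mu}$. By (5) and (6) the error, or its expectation, is at most

$$Cn^\nu(n^{-\mu}+\varepsilon)\le C\varepsilon^{(\mu-\nu)/\mu}.\qquad∎$$

*Remark 2.1.* In (5), as usual, $y$ is identified with the sum of its series. This series converges uniformly: for $\|y\|_\mu\le1$ its $n$th tail is bounded by the value of $b$ for the partial sum method, and this tends to $0$ by (6). The same holds in the next two sections.

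*Remark 2.2.* The constants are explicit. Under the assumptions on the system and the method made in Theorem 2.1, the proof bounds the two errors, for every $n$, by

$$AMn^\nu\big(n^{-\mu}+2\delta\big)\qquad\text{and}\qquad AMn^\nu\Big(n^{-\mu}+4\delta\big(1+\sqrt{\log(Ln^\rho)}\big)\Big),$$

respectively.

## 3. THE CLASS $(K^\beta)$

In the preceding proof, $(M_\nu)$ and the size of $\lambda$ served only to establish (6). For another class of systems it is therefore enough to verify these two bounds.

**THEOREM 3.1.** *Consider data* (1) *for a system of class $(K^\beta)$. Let $\mu>\beta+\frac12$, and let $T_n^a$ have degree $\lambda>\mu-\beta-\frac12$.*

1. Deterministic noise: *If $n\asymp\delta^{-1/\mu}$, then*

$$\sup_{\|y\|_\mu\le1}\ \sup_{\|\xi\|_{l_2}\le1}\|y-T_n^a(y_\delta)\|_\infty\le C\delta^{(\mu-\beta-1/2)/\mu}.$$

2. Gaussian white noise: *If* (2) *holds and $n\asymp\big(\delta\sqrt{\log(1/\delta)}\big)^{-1/\mu}$, then*

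$$\sup_{\|y\|_\mu\le1}\mathbf E\|y-T_n^a(y_\delta)\|_\infty\le C\big(\delta\sqrt{\log(1/\delta)}\big)^{(\mu-\beta-1/2)/\mu}.$$

*Proof.* Put $\nu:=\beta+\frac12$. Then $\sigma^2\le C\sum_{k\le n}k^{2\beta}\le Cn^{2\nu}$. Since $2(\lambda+\beta-\mu)>-1>2(\beta-\mu)$, we also have

$$b^2\le Cn^{-2\lambda}\sum_{k\le n}k^{2(\lambda+\beta-\mu)}+C\sum_{k>n}k^{2(\beta-\mu)}\le Cn^{2(\nu-\mu)}.$$

This is (6). ∎

*Remark 3.1.* The degree required in [7, Theorem 3.1] is $\lambda\ge\mu$. A counterpart of our weaker condition occurs in [10, Lemma 2.2], for derivatives of Laguerre expansions.

## 4. HAAR SERIES

Let $\varphi_1:=1$. For $l\ge0$ and $0\le j<2^l$, let $\varphi_{2^l+j+1}$ equal $2^{l/2}$ on the left half of $[j2^{-l},(j+1)2^{-l})$, equal $-2^{l/2}$ on the right half, and vanish elsewhere. Values at $t=1$ are taken as limits from the left. We group the indices into levels $I_0:=\{1,2\}$ and $I_l:=\{k:2^l<k\le2^{l+1}\}$, $l\ge1$. Disjointness of supports gives

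$$\sum_{k\in I_l}\varphi_k(t)^2\le2^{l+1},\qquad t\in[0,1]. \tag{7}$$

The list in [7] leaves out $\varphi_2$. This makes no difference to the proof, and neither does replacing the weight $k^{2\mu}$ by the equivalent weight $2^{2l\mu}$ on $I_l$.

As in [7], $T_m^a$ now denotes a method that uses the levels $l\le m$, that is, the first $n=2^{m+1}$ coefficients. It has degree $\lambda$ if its factors satisfy $|1-\alpha_k|\le A2^{\lambda(l-m)}$ for $k\in I_l$, $l\le m$.

**THEOREM 4.1.** *Consider data* (1) *for the Haar system. Let $\mu>\frac12$, and let $T_m^a$ have degree $\lambda>\mu-\frac12$.*

1. Deterministic noise: *If $2^m\asymp\delta^{-1/\mu}$, then*

$$\sup_{\|y\|_\mu\le1}\ \sup_{\|\xi\|_{l_2}\le1}\|y-T_m^a(y_\delta)\|_\infty\le C\delta^{(\mu-1/2)/\mu}.$$

2. Gaussian white noise: *If $2^m\asymp\big(\delta\sqrt{\log(1/\delta)}\big)^{-1/\mu}$, then*

$$\sup_{\|y\|_\mu\le1}\mathbf E\|y-T_m^a(y_\delta)\|_\infty\le C\big(\delta\sqrt{\log(1/\delta)}\big)^{(\mu-1/2)/\mu}. \tag{8}$$

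*Proof.* We use (5), with $v$ and $X$ as before. Summing (7) over $l\le m$ gives $|v(t)|\le\sigma:=2A\sqrt{2n}$. Since $2\lambda+1-2\mu>0>1-2\mu$, (7) also gives

$$b^2\le C\sum_{l\le m}2^{2\lambda(l-m)}2^{(1-2\mu)l}+C\sum_{l>m}2^{(1-2\mu)l}\le Cn^{1-2\mu}.$$

Thus (6) holds with $\nu=\frac12$. For deterministic noise, again $\|X\|_\infty\le\sigma$.

For white noise, note that the step function $v$ takes at most $n$ values. Join them by a polygonal path $w:[0,1]\to\mathbb R^n$ of constant speed. This path stays in the ball of radius $\sigma$ and has length at most $2n\sigma$. Proposition 2.1, applied to $w$ with $\Lambda=2n$, gives

$$\mathbf E\|X\|_\infty\le\mathbf E\sup_t|\xi\cdot w(t)|\le2\sigma\big(1+\sqrt{\log(2n)}\big)\le C\sigma\sqrt{\log(1/\delta)}.$$

The last paragraph of the proof of Theorem 2.1 now yields both assertions. ∎

*Remark 4.1.* The statement of [7, Theorem 4.1] prescribes $m=\frac1\mu\log_2(1/\delta)+o(1)$ for both kinds of noise. The white noise level used above is the one given in [7, Remark 4.3]. The theorem has to be read with this second choice, since (8) fails with the first.

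To see this, take $y=0$, the partial sum method and $m\ge1$. Subtracting from $X$ its averages over the dyadic intervals of length $2^{-m}$ leaves $\sum_{k\in I_m}\xi_k\varphi_k$. Hence

$$2\|X\|_\infty\ge2^{m/2}\max_{k\in I_m}|\xi_k|.$$

The largest modulus among $2^m$ independent standard normal variables has expectation at least $c\sqrt m$, see [6, Sect. 3.3]. For $2^m\asymp\delta^{-1/\mu}$ the expected error is therefore at least $c\,\delta^{(\mu-1/2)/\mu}\sqrt{\log(1/\delta)}$. This exceeds the rate in (8) by the unbounded factor $(\log(1/\delta))^{1/(4\mu)}$.

*Remark 4.2.* The Haar system fits into the same proof because in (5) the supremum over $t$ is taken after the summation. This is a familiar device. A form of it underlies [7, (15)], and it is used systematically for Hermite functions in [11].
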